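# Learning Intersections of Monotone Halfspaces from Satisfying Assignments via Data Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given only random satisfying assignments of an unknown Boolean function, can one learn to recognize and generate the others, even when they form an exponentially small part of the cube? De, Diakonikolas and Servedio showed that this is easy for one halfspace and cryptographically hard for an intersection of two. They left open the intersection of two *monotone* halfspaces. We solve this case in quasi-polynomial time. For $k$ monotone halfspaces with arbitrary weights, our algorithm reaches relative error $\epsilon$ in time $\exp(\mathrm{poly}(k,\log n,1/\epsilon))$. It is also agnostic, and it extends to unions of such intersections. We borrow the notion of data localization from the study of sparse adversarial attacks. We first learn small sets on which the data concentrate, and then classify within them, where the target has a margin.

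## 1 Introduction

A learner sees uniform samples from an unknown set $A\subseteq\{0,1\}^n$ and no negative examples. It must output a hypothesis $h$ with $|h\triangle A|\le\epsilon|A|$, together with a way to sample from $h$. The error is measured relative to $|A|$, so the problem remains meaningful however small $A$ is.

De, Diakonikolas and Servedio (2015) introduced the sampling task as *inverse approximate uniform generation*. They solved it in polynomial time for a single halfspace and in quasi-polynomial time for DNF formulas. They also proved it cryptographically hard for intersections of two halfspaces. Among their open problems is the intersection of two monotone halfspaces, that is, the feasible set of a knapsack problem with two constraints. Such sets can be counted and sampled when the weights are known (Dyer, 2003; Morris and Sinclair, 2004). However, the method of De et al. also needs a distribution-free statistical query learner. For this class with arbitrary weights, we know of none that runs in quasi-polynomial time.

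Polynomial regression does not fill the gap. Under the uniform distribution, it learns functions of $k$ halfspaces to *additive* error $\epsilon$ in time $n^{\mathrm{poly}(k/\epsilon)}$ (Klivans et al., 2004; Kalai et al., 2008). For sets of density below $n^{-1/2}$, the resulting bound is no better than brute force. Its positive-only Gaussian version depends similarly on the density (Kontonis et al., 2019). The obstacle is a lack of robustness. For example, about half the points with at most $n/3$ ones leave that set when a single zero is flipped.

Pal, Vidal and Sulam (2024) study robustness to such sparse changes. They tie it to *localization*, the concentration of the data on sets of small volume. They then build a classifier around those sets and certify it by a margin. We borrow the notion of localization, although we use none of their theorems. We show that knapsack solutions localize on a level set of a product distribution. If many of them also lie near the boundary of a constraint, then they localize further on a thin slab, and this reveals part of the constraint. We repeat until the part still unknown is small compared with the margin.

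Our contributions are the following.

1. In Section 2, we show that every intersection of $k$ monotone halfspaces is localized, up to a factor $e^{O(k\log^2n)}$ in size. The localizing set can be found even from contaminated data.
2. In Section 3, we show that localized data reveal any halfspace up to a residual comparable to its margin on the data.
3. In Section 4, we obtain an agnostic learner for every localized function of $k$ halfspaces. This answers the question of De et al. with a quasi-polynomial algorithm.

## 2 Monotone Constraints imply Localization

We take $n\ge2$ and identify a Boolean function with its set of satisfying assignments. A *$k$-knapsack set* is a set that, after negating some variables, equals $\{x:\mathbf Bx\le t\}$ for a nonnegative real $k\times n$ matrix $\mathbf B$. Every intersection of $k$ monotone halfspaces has this form. For a product distribution $p$, we write $p_i=\Pr[x_i=1]$, and $p(x)$ for the probability of $x$.

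**Definition 2.1 (Localized set).** A set $C$ is *$(s,T)$-localized* if there are product distributions $p^1,\dots,p^s$ such that $\max_l p^l(x)\ge e^{-T}/|C|$ for all $x\in C$.

Thus $C$ is covered by $s$ weighted Hamming balls, each with at most $e^T|C|$ points.

Throughout, $\epsilon$ is smaller than a suitable absolute constant and $\kappa=\epsilon/n$. A quantity is *moderate* if it is bounded by a fixed polynomial in $k,s,T,\log n$ and $1/\epsilon$. It is *quasi-polynomial*, written qp, if its logarithm is moderate. Running times count operations on real numbers.

Our procedures *guess* some values at random and abort when they exceed their time bounds. They need only succeed with probability $1/\mathrm{qp}$, because Section 4.2 repeats them and selects a good run.

**Theorem 2.2.** *Every $k$-knapsack set is $(1,O(k\log^2n))$-localized.*

*Proof.* Let $C=\{x:\mathbf Bx\le t\}$ be nonempty. Let $H(p)$ be the entropy of the product distribution with mean $p$, and let $p$ maximize $H$ over $\mathrm{conv}(C)$.

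If coordinate $i$ is not constant on $C$, then $0<p_i<1$. Otherwise, moving toward the barycenter of $C$ would increase $H$ at an infinite rate. Taking gradients in these coordinates, optimality gives
$$-\log p(x)=H(p)+\langle\nabla H(p),x-p\rangle\le H(p)\qquad(x\in C).$$
It therefore suffices to prove $H(p)\le\log|C|+O(k\log^2n)$.

We use the theorem of Hobby and Rice (1965): for any $k$ integrable functions on an interval, some $\pm1$-valued function with at most $k$ sign changes is orthogonal to all of them. Given $x,x'\in\{0,1\}^n$, apply it on $(0,n]$ to the functions $u\mapsto\mathbf B_{j,\lceil u\rceil}(x-x')_{\lceil u\rceil}$.

Exchanging $x$ and $x'$ where the sign is negative gives two fractional vectors, each with image $\mathbf B(x+x')/2$. In both, set to zero the at most $k$ coordinates that contain a sign change. Since $\mathbf B\ge0$, we obtain $y,y'\in\{0,1\}^n$ with
$$\mathbf By\le\mathbf B(x+x')/2,\qquad \mathbf By'\le\mathbf B(x+x')/2.$$
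The pair $(x,x')$ can be recovered from $(y,y')$, the erased coordinates, their old values and the signs between them. This side information has $n^{O(k)}$ possible values.

Choose $m=2^\ell\in[n,2n)$. Consider all $m$-tuples of points in which coordinate $i$ equals one exactly $\lfloor mp_i\rfloor$ times. The average of each tuple satisfies the constraints.

Index a tuple by $\{0,1\}^\ell$. In round $a=1,\dots,\ell$, apply the exchange to every pair of indices differing only in bit $a$. After the last round, the image of each point under $\mathbf B$ is at most that of the original average, so each point lies in $C$. Hence
$$\prod_i\binom m{\lfloor mp_i\rfloor}\le|C|^m\,n^{O(km\ell)}.$$
Each binomial coefficient is at least $e^{mH(\lfloor mp_i\rfloor/m)}/(m+1)$. Rounding changes each coordinate's entropy by $O(\log m/m)$. Taking logarithms and dividing by $m$ finishes the proof. ∎

The learner does not know this product distribution, and its samples need not all come from $C$. The next lemma, proved in Appendix A, handles both issues.

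**Lemma 2.3 (Finding the localizing set).** *There is a $\mathrm{poly}(n/\epsilon)$-time procedure that takes uniform samples from any nonempty set $A$ and outputs a product distribution $p$ with all $p_i\in[\kappa,1-\kappa]$. For each product distribution $p^*$ and each $T\ge0$, with probability at least $\epsilon/2$,*
$$\big|\{x\in A:\ p^*(x)\ge e^{-T}/|A|,\ \ p(x)<e^{-L}/|A|\}\big|\le4\epsilon|A|,$$
*where $L=O((T+1/\epsilon)\log(n/\epsilon))$.*

**Discussion on Theorem 2.2.**

1. The bound does not depend on the weights. It follows that a union of $s$ many $k$-knapsack sets is $(s,O(k\log^2n))$-localized.
2. Monotonicity is used only in this theorem. For instance, every set of density at least $e^{-T}$ is $(1,T)$-localized by the uniform distribution.
3. The maximum entropy point is a standard counting device (Barvinok and Hartigan, 2010). The exchange is related to the balanced encodings of Morris and Sinclair (2004).

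## 3 Localization implies a Learnable Margin

Fix a known product distribution $p$ from Lemma 2.3. After negating variables, we may assume $\kappa\le p_i\le1/2$. Put $v_i=p_i(1-p_i)$ and $v(J)=\sum_{i\in J}v_i$. A set $J$ with moderate $v(J)$ may be large, but it typically contains few ones:
$$p(|x_J|>m)\le2^{-m}\,\mathbb E_p2^{|x_J|}\le2^{-m}e^{2v(J)}.\tag{1}$$

Norms and inner products of functions are taken in $L^2(p)$. The functions $e_S=\prod_{i\in S}(x_i-p_i)/\sqrt{v_i}$ form an orthonormal basis. Let $D_if(x)=f(x^{i\to1})-f(x^{i\to0})$. Let $P_\delta$ be the operator that resamples each coordinate from $p$ with probability $1-e^{-\delta}$.

We need three lemmas. The first two are proved in Appendix A. The first limits the number of scales in a halfspace.

**Lemma 3.1 (Few scales).** *Let $H$ be a halfspace, $0<\gamma<1$ and $\ell=\lceil\log_2(4/\gamma)\rceil$. There is a function*
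$$F(x)=w\cdot x-t(x_Q)\qquad\text{with}\qquad p\big(H\triangle\{F<0\}\big)\le\gamma.$$
*Here $v(Q)=O(\ell^2)$, the vector $w$ has integer entries bounded by $W=(n\ell)^{O(\ell)}$, and $t$ is a function of $x_Q$ with values in $\mathbb Z+\frac12$.*

**Lemma 3.2 (Gradient matrix).** *Let $\phi\le e^\Lambda$ be a probability density with respect to $p$. Put*
$$\psi=\sqrt{P_\delta\phi},\qquad M_{ij}=\sqrt{v_iv_j}\,\langle D_i\psi,D_j\psi\rangle.$$
*Then $\operatorname{tr}M\le\Lambda/(4\delta)$. If $\Lambda$ and $1/\delta$ are moderate, samples from $\phi p$ yield a positive semidefinite estimate of $M$ to any accuracy $1/\mathrm{qp}$, in qp time and with probability $0.99$.*

The third lemma is an uncertainty principle. Mass on a thin slab forces a large gradient across the slab.

**Lemma 3.3 (A thin slab reveals its normal).** *Let $\psi\ge0$ have norm one, let $g\in[-1,1]^n$, and put $V=\sum_iv_ig_i^2$. Let $G$ be a function with $D_iG\equiv g_i$ whenever $g_i\ne0$. Suppose that*

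- *$\mathbb E_p[\psi^2\mathbf 1\{|G|\le3\}]\ge\beta>0$,*
- *$\|D_i\psi\|^2\le\beta/2$ whenever $g_i\neq0$, and*
- *$V\ge(48/\beta)^2$.*

*Then $\|\sum_iv_ig_iD_i\psi\|^2\ge V$.*

*Proof.* Put $a=\sum_iv_ig_iD_i$. The operators $b_i=\sqrt{v_i}D_i$ have norm one and act on different coordinates. Therefore
$$aa^*-a^*a=\sum_iv_ig_i^2(b_ib_i^*-b_i^*b_i)\preceq V\cdot\mathrm{Id},$$
and so $\|a^*\psi\|\le\|a\psi\|+\sqrt V$.

Let $\chi$ be $G$ clipped to $[-4,4]$, and let $\psi^{\oplus i}$ be $\psi$ with input bit $i$ flipped. The identity $D_i(\chi\psi)=\chi D_i\psi+(D_i\chi)\psi^{\oplus i}$ gives
$$\langle a^*\psi,\chi\psi\rangle-\langle\chi\psi,a\psi\rangle=\sum_iv_i\,\mathbb E_p\big[g_i(D_i\chi)\,\psi\,\psi^{\oplus i}\big].$$
The left side is at most $8\|a\psi\|+4\sqrt V$.

On the right, $g_iD_i\chi$ is nonnegative everywhere and equals $g_i^2$ where $|G|\le3$. Also, $\psi\psi^{\oplus i}\ge\frac12\psi^2-\frac12(D_i\psi)^2$. The right side is thus at least $\beta V/4\ge12\sqrt V$, which gives $\|a\psi\|\ge\sqrt V$. ∎

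**Theorem 3.4.** *Suppose we can sample from a distribution $\mu\le e^Lp$. Let $F=w\cdot x-t(x_Q)$ be an unknown function of the form in Lemma 3.1, with known moderate bounds on $L$, $v(Q)$ and $\log W$. In qp time and with probability $1/\mathrm{qp}$, we can find $\hat w\in[-W,W]^n$ and $\sigma\ge1/4$ such that, with $g=(w-\hat w)/\sigma$:*

1. *$\mu(|F|\le\sigma)\le\epsilon$.*
2. *For some $J\supseteq Q$ with moderate $v(J)$, we have $|g_i|\le1$ outside $J$, and $\sum_{i\notin J}v_ig_i^2$ is moderate.*

*Proof.* We maintain $\hat w$, $\sigma$ and a set $K$ of frozen coordinates. While property 1 fails, each round either improves $\hat w$ or halves $\sigma$.

*Potential and parameters.* Initially $\hat w=0$, $K=\emptyset$, and $\sigma=\sigma_0$ is the least power of two that is at least $nW$. Call $i\notin K$ *light* if $i\notin Q$ and $|g_i|\le1$, and *heavy* otherwise. Put $c_i=g_i^2$ for light coordinates and $c_i=1$ for heavy ones. The potential is
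$$\Phi=\sum_{i\notin K}v_ic_i .$$
It starts at most $r_0+1$, where $r_0$ is the bound on $v(Q)$.

With $c$ a small absolute constant, define in this order
$$\beta=\frac\epsilon4,\qquad V_0=\Big(\frac{48}\beta\Big)^2,\qquad r=r_0+1+3V_0\log_2(4\sigma_0),\qquad \zeta=\frac{\epsilon}{8(8nW+2)},$$
$$\Lambda=L+\log\frac1\zeta,\qquad\delta=\frac{c\,\epsilon^2}{\Lambda+r},\qquad\Theta=\frac\Lambda{4\delta},\qquad\lambda=\frac1{2\sqrt\Theta}.$$
We will keep $\Phi\le r$. Each round begins by guessing whether property 1 holds, and we stop if it does. It always holds at $\sigma=1/4$, because $|F|\ge1/2$. Suppose that it fails.

*Step 1: choose a cell.* Partition the cube according to $(\tau,j)=(x_K,\lfloor\hat w\cdot x/\sigma\rfloor)$. The integer $j$ takes at most $8nW+2$ values. We have three facts.

- Cells in which $|F|\le\sigma$ has conditional probability at least $\epsilon/2$ have total $\mu$-mass at least $\epsilon/2$.
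- Cells of mass less than $\zeta\,p(x_K=\tau)$ have total mass at most $\epsilon/8$.
- By (1), cells with $|\tau|>m$ have total mass at most $\epsilon/8$, for some $m=O(v(K)+L+\log(1/\epsilon))$.

Select the cell of a random sample. With probability at least $\epsilon/4$, it is of the first kind and of neither other kind. Its mass is then at least $\zeta\kappa^me^{-4v(K)}$, so we can sample from it by rejection.

Let $\mu'$ be the law of $y=x_{K^c}$ in this cell. Its density $\phi$ with respect to the corresponding marginal of $p$ is at most $e^L/\zeta=e^\Lambda$. Note that this bound does not grow with $K$.

*Step 2: the slab survives noise.* For $x=(\tau,y)$, define
$$G(y)=g\cdot x+j-t(x_Q)/\sigma .$$
On the cell, $|G-F/\sigma|\le1$. Hence $\mu'(|G|\le2)\ge\epsilon/2$.

Let $Y_1=\sum_{i\notin K}c_iy_i$ and $Y_2=\sum_{i\text{ light}}g_i(y_i-p_i)$. Independence and $\Phi\le r$ give $\mathbb E_pe^{Y_1}\le e^{4r}$ and $\mathbb E_pe^{\pm Y_2}\le e^r$. By Jensen's inequality,
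$$\mathbb E_{\mu'}Y_1\le\Lambda+4r,\qquad\mathbb E_{\mu'}|Y_2|\le\Lambda+r+1 .$$

Given $y$, the noise of $P_\delta$ changes coordinate $i$ with probability at most $\delta(y_i+p_i)$. So some heavy coordinate changes with probability at most $\delta(Y_1+2r)$. The light coordinates change $G$ by an amount whose mean is at most $\delta|Y_2|$ in absolute value and whose variance is at most $\delta(Y_1+2r)$.

Averaging over $\mu'$ and applying Markov's inequality, $G$ moves by more than one with probability $O(\sqrt{\delta(\Lambda+r)})\le\epsilon/4$. The noisy point has density $\psi^2=P_\delta\phi$, so
$$\mathbb E_p[\psi^2\mathbf 1\{|G|\le3\}]\ge\beta .$$

*Step 3: freeze influential coordinates.* Compute an estimate $\tilde M$ by Lemma 3.2, with operator norm error at most $\kappa\beta/(8n)$. Then $\operatorname{tr}\tilde M\le2\Theta$. Add to $K$ every $i$ with $\tilde M_{ii}\ge\beta v_i/4$. This raises $v(K)$ by at most $8\Theta/\beta$ and does not raise $\Phi$. Every remaining coordinate has $\|D_i\psi\|^2\le\beta/2$.

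*Step 4: make progress.* Let $u_i=\sqrt{v_i}g_i$ on the coordinates that are still light, and $u_i=0$ elsewhere. Guess whether $|u|^2\ge V_0$.

If $|u|^2<V_0$, halve $\sigma$. This raises $\Phi$ by at most $3V_0$.

Otherwise, apply Lemma 3.3 to the light part of $g$. It gives $u^\top Mu\ge|u|^2$, and hence $u^\top\tilde Mu\ge|u|^2/2$. Since $\tilde M\succeq0$ has trace at most $2\Theta$, one of the vectors $\xi$ in an orthonormal eigenbasis satisfies
$$\langle u,\xi\rangle^2\ge|u|^2/(4\Theta)\ge\lambda^2 .$$
Guess this vector and the sign for which $\langle u,\xi\rangle\ge\lambda$. Add $\sigma\lambda\xi_i/\sqrt{v_i}$ to each unfrozen $\hat w_i$, and clip to $[-W,W]$.

Each light term of $\Phi$ becomes at most $(u_i-\lambda\xi_i)^2$, and heavy terms cannot increase. Thus $\Phi$ drops by at least $2\lambda\langle u,\xi\rangle-\lambda^2\ge\lambda^2$.

*Counting rounds.* There are at most $\log_2(4\sigma_0)$ halvings. Therefore $\Phi\le r$ throughout, and there are at most $r/\lambda^2$ updates. Both the number of rounds and $v(K)$ are moderate.

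Each round takes qp time and succeeds with probability $\Omega(\epsilon/n)$. At the end, let $J$ consist of $K$ and the heavy coordinates. Property 2 follows from $\Phi\le r$. ∎

**Relation to Existing Methods.** Refining a halfspace within a slab is familiar from Awasthi et al. (2017). For Gaussian multi-index models, Diakonikolas et al. (2024) use gradient matrices of smoothed functions, and Diakonikolas et al. (2025) condition on directions already learned. Theorem 3.4 uses no labels or queries, and it assumes only a density bound on the data.

## 4 Learning from Satisfying Assignments via Slab Regression

We now fit a separate low-degree polynomial in each cell cut out by the learned slabs. This adapts the $L^1$ regression of Kalai et al. (2008) to positive examples.

### 4.1 Development and Error Guarantee

Let $A$ be any nonempty set, and suppose we know $N$ with $|A|\le N\le(1+\epsilon)|A|$. For a real function $f$, define the convex loss
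$$\mathcal L(f)=\frac1N\sum_x\max(f(x),0)-\frac2{|A|}\sum_{x\in A}\min(f(x),1).$$
For a set $h$ of size $O(|A|)$,
$$1+\mathcal L(h)=|h\triangle A|/|A|+O(\epsilon).\tag{2}$$

Let $R\subseteq\{x:p(x)\ge e^{-L}/N\}$ be a region with a known efficient membership test, where $L$ is moderate. Every function $f$ satisfies
$$\frac1N\sum_{x\in R}|f(x)|\le e^L\,\mathbb E_p|f|.\tag{3}$$

**Theorem 4.1.** *Let $C$ be any Boolean function of $k$ halfspaces. From uniform samples of $A$, in qp time and with probability $1/\mathrm{qp}$, we can find $h\subseteq R$ with*
$$\mathcal L(h)\le\mathcal L(C\cap R)+O(k\epsilon).$$

*Proof.* Guess whether $|A\cap R|<\epsilon|A|$. If so, $h=\emptyset$ works. Otherwise, the uniform distribution $\mu$ on $A\cap R$ can be sampled, and it satisfies $\mu\le(2/\epsilon)e^Lp$.

Apply Lemma 3.1 to each halfspace with $\gamma=\epsilon e^{-L}$, obtaining $F_1,\dots,F_k$. By (3), at a cost of $O(k\epsilon)$, we may replace $C$ by the set where $(\operatorname{sign}F_j)_j$ lies in some $\mathcal Z\subseteq\{\pm1\}^k$.

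Run Theorem 3.4 once for each $F_j$, obtaining $\hat w_j$ and $\sigma_j$. The *cell* of $x$ is
$$c(x)=\big(\lfloor4\hat w_j\cdot x/\sigma_j\rfloor\big)_{j\le k}.$$
There are at most $E=(32nW+2)^k$ cells.

*A smooth comparator.* Let $J$ be the union of the $k$ sets in property 2. Let $g_j$ be $(w_j-\hat w_j)/\sigma_j$ with its entries in $J$ set to zero. Then $|g_j\cdot x|\le n$, and $\sum_iv_ig_{j,i}^2\le r$ for a moderate $r$.

When $c(x)=c$ and $x_J=\tau$, the value $F_j(x)/\sigma_j$ is within $1/4$ of $g_j\cdot x+b_j$, where $b_j$ depends only on $(c,\tau)$.

For $z=\pm1$, take the indicator of $\{u:z(u+b_j)\ge1/2\}$ on $[-2n,2n)$ and extend it periodically. Convolve it with a centered Gaussian of variance $\varsigma^2$ to obtain $\Psi^{c,\tau}_{j,z}$. Choose $1/\varsigma$ moderate so that this Gaussian leaves $(-1/4,1/4)$ with probability at most $\gamma'=\epsilon2^{-k}e^{-L}$.

By (1), choose a moderate $m$ with $p(|x_J|>m)\le\epsilon e^{-L}$. On the whole cube, define
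$$U_c(x)=\sum_{|\tau|\le m}\mathbf 1\{x_J=\tau\}\sum_{z\in\mathcal Z}\prod_{j=1}^k\Psi^{c,\tau}_{j,z_j}(g_j\cdot x).$$
We have $0\le U_c\le1$, because $\Psi^{c,\tau}_{j,1}+\Psi^{c,\tau}_{j,-1}\le1$. For $x$ in cell $c$:

- If $x\notin C$, each product has a factor at most $\gamma'$. Hence $U_c(x)\le\epsilon e^{-L}$.
- If $x\in C$, $|x_J|\le m$ and all $|F_j(x)|>\sigma_j$, then $U_c(x)\ge1-k\gamma'$.

Put $U(x)=\mathbf 1_R(x)U_{c(x)}(x)$. Property 1 and (3) give $\mathcal L(U)\le\mathcal L(C\cap R)+O(k\epsilon)$.

*The comparator has low degree.* The Fourier coefficient of each $\Psi$ at frequency $\xi\in\frac\pi{2n}\mathbb Z$ has modulus at most $e^{-\varsigma^2\xi^2/2}$. So for a moderate $B$, discarding frequencies with $|\xi|>B$ changes $U_c$ uniformly by at most $\epsilon e^{-L}/E$.

What remains is a combination, with coefficients of modulus at most one, of qp many functions
$$\Pi(x)=\mathbf 1\{x_J=\tau\}\exp\Big(\mathrm i\sum_j\xi_j\,g_j\cdot x\Big),\qquad|\xi_j|\le B.$$
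Each is a product $\prod_i\pi_i(x_i)$ with $|\pi_i|\le1$. Consequently
$$\sum_S2^{|S|}|\langle\Pi,e_S\rangle|^2=\prod_i\big(|\mathbb E\pi_i|^2+2\operatorname{Var}\pi_i\big)\le\exp\Big(\sum_i\operatorname{Var}\pi_i\Big)\le e^{v(J)+k^2B^2r}.$$
The squared norm of $\Pi$ above degree $d$ is at most $2^{-d}$ times this bound.

For a moderate $d$, the degree-$d$ truncation $f_c$ of $U_c$ therefore satisfies $\|f_c-U_c\|\le2\epsilon e^{-L}/E$. Its coefficients lie in $[-1,1]$. By (3), replacing every $U_c$ by $f_c$ changes the loss by $O(\epsilon)$.

*Regression.* Minimize $\mathcal L$ over the functions
$$f(x)=\mathbf 1_R(x)\sum_{|S|\le d}a_{c(x),S}\,e_S(x),\qquad|a_{c,S}|\le1.$$
The first term of $\mathcal L$ is an expectation under $p$, with weights $\mathbf 1_R/(Np)\le e^L$. The second is an expectation over $A$.

The number of coefficients is qp, and so are the bounds and Lipschitz constants of the integrands. Hoeffding's inequality on a net shows that qp many samples estimate $\mathcal L$ uniformly to within $\epsilon$. The empirical problem is a linear program. Its solution satisfies $\mathcal L(f)\le\mathcal L(C\cap R)+O(k\epsilon)$, and also $\mathcal L(f)\le2\epsilon$ by comparison with zero.

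Finally, output $h=\{f>u\}$ for $u$ uniform in $(0,1)$. Its expected loss is the loss of $f$ clipped to $[0,1]$, which is at most $\mathcal L(f)$. Since $\mathcal L(h)\ge-2$, Markov's inequality gives $\mathcal L(h)\le\mathcal L(f)+\epsilon$ with probability $\Omega(\epsilon)$. ∎

**Key Intuition.** The target is sensitive to single bit flips, but that sensitivity is carried by the learned forms $\hat w_j\cdot x$. Once their values are fixed, the target is stable enough for polynomial regression.

### 4.2 Learning and Sampling the Whole Set

**Theorem 4.2 (Main result).** *Let $A\subseteq\{0,1\}^n$ be any nonempty set. Let $\mathrm{opt}$ be the minimum of $|A\triangle C|/|A|$ over all $(s,T)$-localized functions $C$ of $k$ halfspaces. There are algorithms that use uniform samples from $A$, run in time $\exp(\mathrm{poly}(k,s,T,\log n,1/\epsilon))$, and achieve the following with probability at least $0.9$.*

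1. *Given $N\in[|A|,(1+\epsilon)|A|]$, the output satisfies $|h\triangle A|\le(\mathrm{opt}+O(sk\epsilon))|A|$.*
2. *Given instead a bound $\eta$ with $\mathrm{opt}\le\eta\le1/4$, the output satisfies $|h\triangle A|\le(3\eta+O(sk\epsilon))|A|$. It comes with a sampler for the uniform distribution on $h$ whose expected time obeys the same bound.*

*Proof.* We may assume that $sk\epsilon$ is smaller than a suitable constant. Let $C$ attain opt. The empty set is a competitor, so $|C|\le2|A|$.

For each of the $s$ distributions localizing $C$, run Lemma 2.3 with $T+1$ in place of $T$. Call the outputs $p^1,\dots,p^s$. With probability at least $(\epsilon/2)^s$, the sets $\{p^l\ge e^{-L}/N\}$ cover all but $4s\epsilon|A|$ points of $A\cap C$.

Make these sets disjoint, apply Theorem 4.1 to each, and let $h$ be the union of the results. The loss is additive over disjoint sets. Hence $\mathcal L(h)\le\mathcal L(C)+O(sk\epsilon)$ with probability $1/\mathrm{qp}$.

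In every run, we can count and sample $h$ as follows. Draw $x$ from $\bar p=\frac1s\sum_lp^l$, and accept it with probability
$$\frac{\mathbf 1_h(x)\,e^{-L}}{sN\bar p(x)}\le1.$$
Accepted points are uniform on $h$, and the acceptance rate is $e^{-L}|h|/(sN)$. We can therefore estimate $|h|/N$ to within $\epsilon$. Fresh samples from $A$ estimate $|h\cap A|/|A|$ to the same accuracy.

Perform qp many runs, so that with probability $0.9$ one succeeds and all estimates are accurate. For part 1, choose the smallest estimated loss and apply (2).

For part 2, each run also guesses $N$ among the powers of $1+\epsilon$. Keep the runs whose estimated size is at least $N/2$ and whose estimated coverage of $A$ is at least $1-\eta-O(sk\epsilon)$. Every successful run is kept. Return the kept hypothesis of smallest estimated size. It satisfies
$$|h|\le(1+\eta+O(sk\epsilon))|A|,\qquad|h\cap A|\ge(1-\eta-O(sk\epsilon))|A|,$$
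which gives the error bound. Its acceptance rate is $\Omega(e^{-L}/s)$. ∎

**Corollary 4.3.** *Let $A$ be a nonempty intersection of $k$ monotone halfspaces with arbitrary weights. From uniform samples of $A$ alone, in time $\exp(\mathrm{poly}(k,\log n,1/\epsilon))$ and with probability $0.9$, we can find $h$ with $|h\triangle A|\le\epsilon|A|$. We also obtain a sampler within total variation distance $\epsilon$ of the uniform distribution on $A$.*

*Proof.* Combine Theorem 2.2 with part 2 of Theorem 4.2, taking $s=1$ and $\eta=0$, and rescale $\epsilon$. The distance between the two uniform distributions is at most $|h\triangle A|/|A|$. ∎

The same argument learns unions of $s$ knapsack sets, with $s$ added to the polynomial in the exponent. In particular, it learns unions of $s$ arbitrary halfspaces.

## 5 Conclusion, Limitations and Future Work

Intersections of monotone halfspaces can be learned and generated from their satisfying assignments, whatever their weights and density. The time is $n^{\mathrm{polylog}\,n}$ whenever $k$ and $1/\epsilon$ are polylogarithmic. The guarantee also holds agnostically. Monotonicity helps because it forces localization, and localization is the only further property of a function of $k$ halfspaces that the learner needs.

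We do not obtain polynomial time, even for $k=2$ and constant $\epsilon$, and that question remains open. The exponent depends polynomially on $1/\epsilon$, as in agnostic polynomial regression, and this may be avoidable for noiseless data. Our agnostic model requires samples that are uniform on some set, so it does not cover arbitrary corruption of the sample. Finally, the hypothesis is improper and the algorithm is not intended to be practical.

## Appendix A: Auxiliary Lemmas and Proofs

### Proof of Lemma 2.3

We train a next-bit predictor using the multicalibration update of Hébert-Johnson et al. (2018). Its predictions along one random sample will be the means of $p$.

Let $\mathcal D$ be the uniform distribution on $A$ with each bit flipped independently with probability $\kappa$. It is within total variation distance $\epsilon$ of uniform on $A$. Its conditional means $\bar q_i=\mathbb E_{\mathcal D}[x_i\mid x_{<i}]$ lie in $[\kappa,1-\kappa]$.

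Predictors $q_i(x_{<i})\in[\kappa,1-\kappa]$ define a distribution $q$. Write
$$q_i=\sin^2\theta_i\quad(0\le\theta_i\le\pi/2),\qquad r_i=\frac{x_i-q_i}{\sqrt{q_i(1-q_i)}}.$$
For an anchor $z\in\{0,1\}^n$ and a power of two $b\in[1,6n]$, put
$$\chi_i(x)=\mathbf 1\Big\{\sum_{j\le i}(\theta_j(x)-\theta_j(z))^2\le4b\Big\}.$$
The *tests* of $z$ at step $i$ are the functions
$$\chi_i\,(r_ir_j-\mathbf 1\{i=j\})\,\tau(\theta_i)\,\tau'(\theta_j),$$
over all $j\le i$, all $b$, and $\tau,\tau'\in\{\sin,\cos\}$. Since
$$r_i^2-1=\frac{(x_i-q_i)(1-2q_i)}{q_i(1-q_i)},$$
each test has the form $(x_i-q_i)\varphi(x_{<i})$ with $|\varphi|\le2/\kappa$. Call $z$ *good* if all its tests, at all steps, have mean at most $\omega=1/(4n^2)$ in absolute value under $\mathcal D$.

*Training.* For $i=1,\dots,n$, start with $q_i=1/2$ and repeat the following. Draw $\mathrm{poly}(n/\epsilon)$ fresh anchors from $\mathcal D$, and estimate their tests to within $\omega/4$ using fresh samples. If no estimate exceeds $\omega/2$ in absolute value, move to the next $i$. Otherwise, add $\pm(\omega\kappa^2/16)\varphi$ to $q_i$, with the sign of that estimate, and clip to $[\kappa,1-\kappa]$.

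Each update lowers $\mathbb E(q_i-\bar q_i)^2$ by at least $\omega^2\kappa^2/64$. So there are polynomially many updates, each adding polynomially many gates to the predictor. Later steps do not affect earlier tests. With probability at least $1/2$, the anchors failing at any given step have mass at most $\epsilon/n$. Good anchors then have mass at least $1-\epsilon$.

The procedure draws a fresh $z\sim\mathcal D$ and outputs $p_i=q_i(z_{<i})$.

*A second moment bound.* Write $p_i^*=\sin^2\alpha_i$ with $\alpha_i\in[0,\pi/2]$, and put $\Delta(x)=|\alpha-\theta(x)|^2$. The square root of the likelihood ratio of $p^*$ to $q$ at bit $i$ equals $\cos(\alpha_i-\theta_i)+r_i\sin(\alpha_i-\theta_i)$. Using $\log u\le u-1$, and $\cos u\le1-u^2/3$ for $|u|\le\pi/2$, we get
$$\frac12\log\frac{p^*(x)}{q(x)}\le\sum_ir_i\sin(\alpha_i-\theta_i)-\frac{\Delta(x)}3.\tag{4}$$

Suppose a good anchor $z$ has $\Delta(z)\le b$, and let $Y=\sum_i\chi_ir_i\sin(\alpha_i-\theta_i)$. Expanding the sines and using $\chi_i\chi_j=\chi_{\max(i,j)}$ gives
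$$\mathbb E_{\mathcal D}Y^2\le\mathbb E_{\mathcal D}\sum_i\chi_i(\alpha_i-\theta_i)^2+4n^2\omega\le9b+1\le10b.\tag{5}$$
The middle step is the triangle inequality on the initial segment where $\chi_i=1$. The triangle inequality also shows that all $\chi_i(x)=1$ when $\Delta(x)\le b$.

*A random anchor is close to $p^*$.* Let $I=\{x\in A:p^*(x)\ge e^{-T}/|A|\}$. We may assume $|I|>4\epsilon|A|$. Remove the at most $\epsilon|A|$ points with $q(x)>1/(\epsilon|A|)$, and call the remainder $I'$. Then $\mathcal D(I')>2\epsilon$.

Put $b_0=6(T+\log(1/\epsilon))+2880/\epsilon$. Let $b_1\ge1$ be the least power of two with $\mathcal D(\Delta\le b_1)>\epsilon$. We claim that $b_1\le b_0$.

Suppose not. There is a good anchor with $\Delta\le b_1$. For each power of two $b\in[b_1,6n]$, inequality (4) gives $Y\ge b/12$ on the points of $I'$ with $b/2<\Delta\le b$. By (5), these points have mass at most $1440/b$. Summing over $b$ yields
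$$\mathcal D(I')\le\mathcal D(\Delta\le b_1/2)+2880/b_1\le2\epsilon,$$
a contradiction. So the final anchor satisfies $\Delta(z)\le b_0$ with probability at least $\epsilon$.

*From closeness to coverage.* Let $\lambda=1/\log(1/\kappa)\le1$. For $0\le u\le1/\kappa$,
$$u^{1+\lambda}-1-(1+\lambda)(u-1)\le11(\sqrt u-1)^2 .$$
Indeed, the left side is at most $(u-1)^2$ for $u\le4$, and at most $eu$ for $u\ge4$.

Apply this to the ratio $u$ of the $i$-th marginals of $p^*$ and $p$. We have $\mathbb E_pu=1$ and $\mathbb E_p(\sqrt u-1)^2\le(\alpha_i-\theta_i(z))^2$. Multiplying over $i$ gives $\mathbb E_{p^*}(p^*/p)^\lambda\le e^{11b_0}$.

Put $L'=(11b_0+T+\log(1/\epsilon))/\lambda$. By Markov's inequality, the set where $p^*/p>e^{L'}$ has $p^*$-mass at most $\epsilon e^{-T}$. It therefore contains at most $\epsilon|A|$ points of $I$. Take $L=T+L'$. ∎

### Proof of Lemma 3.1

We use a dissociated set, as in Tao and Vu (2009). For the uniform distribution, related low-weight approximations are due to De et al. (2014).

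Write $H=\{a\cdot x\le t_0\}$, with no point on the boundary. Let $\eta>0$ be minimal with $p(|a\cdot x-t_0|\le\eta)\ge\gamma$. Call $S\subseteq[n]$ *separated* if the sums of $(a_i)$ over distinct subsets of $S$ differ by more than $2\eta$. Let $Q(S)$ consist of those $i\notin S$ for which $S\cup\{i\}$ is separated.

We claim that some separated $S$ with $|S|<\ell$ has $v(Q(S))\le\ell\log(4\ell/\gamma)$. Suppose not. Sample $x\sim p$ by making each coordinate *free* with probability $2p_i$, assigning uniform bits to the free coordinates and zero to the rest.

The free set can be coupled to contain $\ell$ independent random sets, each including every $i$ independently with probability $p_i/\ell$. Use these sets in turn to extend a separated set by one element. Each extension fails with probability at most $\gamma/(4\ell)$.

Given a free separated set of size $\ell$, the event $|a\cdot x-t_0|\le\eta$ has probability at most $2^{-\ell}\le\gamma/4$. Its total probability is thus at most $\gamma/2$, a contradiction.

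Fix such an $S$, and put $Q=Q(S)$. For $i\notin Q$, the weight $a_i$ is within $2\eta$ of a $\{0,\pm1\}$-combination of $(a_j)_{j\in S}$. Round each remainder to a multiple of $\eta/n$. This changes $a\cdot x$ by at most $\eta/2$, and so changes $H$ on mass less than $\gamma$.

The coordinates outside $Q$ now contribute $b\cdot Z(x)$. Here $b$ consists of $(a_j)_{j\in S}$ and $\eta/n$, and $Z$ is an integer linear map with coefficients bounded by $2n$.

Consider the constraints $b'\cdot y\ge1$, over all integer vectors $y$ with $\|y\|_\infty\le4n^2$ and $b\cdot y>0$. A multiple of $b$ satisfies them. There are at most $\ell$ unknowns, so Cramer's rule gives an integer solution $b'$ with entries $(n\ell)^{O(\ell)}$.

This solution preserves every strict inequality between values of $b\cdot Z$. For each fixed $x_Q$, the rounded halfspace is therefore $\{b'\cdot Z(x)<t(x_Q)\}$ for some half-integer $t(x_Q)$. Define $w$ by $w\cdot x=b'\cdot Z(x)$. ∎

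### Proof of Lemma 3.2

Put $\mathcal E(\rho)=\sum_iv_i\|D_i\sqrt\rho\|^2$ and $\rho_u=P_u\phi$, so that $\operatorname{tr}M=\mathcal E(\rho_\delta)$. Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$,
$$-\frac{d}{du}\,\mathbb E_p[\rho_u\log\rho_u]=\sum_iv_i\,\mathbb E_p[D_i\rho_u\,D_i\log\rho_u]\ge4\,\mathcal E(\rho_u).$$
The quantity $\mathbb E_p[\rho_u\log\rho_u]$ lies in $[0,\Lambda]$.

The function $(\sqrt a-\sqrt b)^2$ is jointly convex. Hence $\mathcal E$ is convex and does not increase when a coordinate is averaged out. It follows that $\mathcal E(\rho_u)$ is nonincreasing in $u$. Integrating over $[0,\delta]$ gives $4\delta\,\mathcal E(\rho_\delta)\le\Lambda$.

For the estimate, the coefficient of $e_S$ in $\rho_\delta$ is $e^{-\delta|S|}\,\mathbb E_{\phi p}e_S$, and $|e_S|\le\kappa^{-|S|/2}$. The part above degree $d$ has norm at most $e^{\Lambda/2-\delta d}$. Thus, for any $\gamma=1/\mathrm{qp}$, empirical coefficients up to a moderate degree give a polynomial $\tilde\rho$ with $\|\tilde\rho-\rho_\delta\|\le\gamma$.

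Put $\tilde\psi=\sqrt{\max(\tilde\rho,0)}$. Then $\|\tilde\psi-\psi\|^2\le\gamma$. Since $\sqrt{v_i}D_i$ has norm one, the gradient matrix of $\tilde\psi$ differs from $M$ by $O(\sqrt\gamma)$ in each entry.

The function $\tilde\psi$ is explicit and has a qp bound. An empirical Gram matrix over qp many draws from $p$ therefore gives the required estimate. ∎
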